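# Variable Selection in Multi-Platform Multivariate Regression with Unknown Error Covariances: Stepwise Search and a Low-Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $k$ platforms records $m$ responses and $p$ predictors on $n$ objects, and that at most $s$ predictors are active. We study their selection when the within-platform error covariances are unknown, arbitrary positive definite matrices. We assume Gaussian errors, a sparse eigenvalue condition on the designs, and $n\gtrsim m+s\log p+\log k$. We bound the selection error of every local optimum of a recentered profile composite likelihood. For independent platforms with a shared support, it follows that stepwise search recovers the support in polynomial time, at the order of signal strength that is necessary even with known covariances, provided that $n\gtrsim s\sqrt{m\log p/k}$. Exhaustive search does not need this last condition. Conversely, let the designs be Gaussian, $s\le p^{1/3}$ and $n\lesssim s\sqrt{m\log p/(k+D)}$. Then there are arbitrarily strong signals that no polynomial of degree $D\le n$ can distinguish from noise. In the low-degree model of computation, unknown covariances therefore create a gap between what is statistically and computationally possible. About $m/\log p$ platforms suffice to close it.

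**Keywords:** multi-platform; multivariate regression; unknown covariance; Wilks' lambda; computational threshold; data integration

## 1. Introduction

Large studies often measure the same objects on several platforms. Each platform may return many correlated responses and far more predictors than there are objects. Two devices can help to find the few predictors that matter: the platforms can be pooled, and correlated errors can be cancelled against each other. The second device depends on the error covariances, which are rarely known.

The value of pooling has been studied extensively. Refs. [1,2] developed composite likelihood criteria that consistently select the union support. For white errors, Ref. [3] obtained minimax rates for the group Lasso, and Ref. [4] analyzed its support recovery. Ref. [5] determined the signal strength needed to select groups in a Gaussian sequence model. Most relevant here, Qin, Zhang, Gao and Wu [6] combined pooling with within-platform correlation. Their algorithm alternates between coefficients and covariances. Their theorem, however, takes as given a working covariance close to the truth, and it assumes bounded eigenvalues.

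A separate literature estimates the covariance along with the coefficients. Ref. [7] proposed a penalized likelihood, and Refs. [8–10] analyzed alternating estimation. Convex alternatives include the multivariate square-root Lasso [11,12] and reparameterized likelihoods [13]. Ref. [14] proved posterior contraction under group sparsity and eigenvalue bounds. Refs. [15,16] allowed $m$ to be proportional to $n$, but with fewer predictors than observations. To our knowledge, no earlier polynomial-time method for $p>n$ is known to select at the optimal signal strength uniformly over all covariances. Yet ill-conditioned covariances are the ones for which error cancellation helps most.

This article addresses that problem for Gaussian errors, designs with bounded sparse eigenvalues, and $n\gtrsim m+s\log p+\log k$. Theorem 1 controls every local optimum of a profile composite likelihood. It allows dependent platforms and partially overlapping supports. For independent platforms with a shared support and Gaussian designs, with $s\le p^{1/3}$, our results give the following picture.

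- **Information.** Not knowing the covariances changes the required signal strength by at most a constant factor.
- **Algorithm.** Stepwise search succeeds at this strength in polynomial time when $n\gtrsim s\sqrt{m\log p/k}$.
- **Barrier.** When $n\lesssim s\sqrt{m\log p/(k+D)}$, polynomials of degree $D\le n$ fail to detect some signals of arbitrary strength. For $D=\log^2p$, the two sample sizes agree up to a factor of order $\log p$, and up to a constant if $k\ge\log^2p$.

Several ingredients have precedents. Stepwise selection by Wilks' lambda is classical [17]. Comparing the average gain from an addition with the average cost of a deletion comes from the analysis of greedy methods for convex losses [18,19]. The scaling $n\asymp s\sqrt m$ appears in the recovery of a sparse vector from a random subspace [20]. Our hard instances are a multi-platform form of sparse canonical correlation, for which computational barriers were found in [21,22]. A related nearly singular model was studied in [23], and our lower bound uses the Hermite method surveyed in [24]. The main new step is a uniform analysis of the increments of the log-determinant that remains accurate however large the omitted signal is.

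Section 2 presents the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A *model* is a subset $T$ of $\{1,\dots,p\}$, where $p\ge2$. Adding or removing predictor $r$ gives $T+r$ or $T-r$.

### 2.1. Model Setup

As in [6], platform $i$ returns $X_i\in\mathbb R^{n\times p}$ and $Y_i\in\mathbb R^{n\times m}$, with

$$Y_i=X_iB_i+E_i,\qquad i=1,\dots,k.\tag{1}$$

The rows of $E_i$ are independent $N_m(0,\Sigma_i)$ vectors, and $\Sigma_i$ is positive definite and unknown. Let $x_{ir}$ be the $r$th column of $X_i$ and $b_{ir}^\top$ the $r$th row of $B_i$. The submatrices of columns and rows indexed by $T$ are $X_{i,T}$ and $B_{i,T}$. The target is the union support

$$S=\{r: b_{ir}\ne0\text{ for some }i\},\qquad |S|\le s,$$

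where $s\ge1$. The strength of predictor $r$ on platform $i$ is

$$\nu_{ir}=b_{ir}^\top\Sigma_i^{-1}b_{ir}.$$

This is its largest signal-to-noise ratio over all linear combinations of the responses. It can be large even when the effect on every single response is negligible.

### 2.2. Parameter Estimation

Let $P_{i,T}$ be the projector onto the span of $X_{i,T}$, and put $W_{i,T}=Y_i^\top(I-P_{i,T})Y_i$. Within model $T$, the marginal composite likelihood is maximized by the least squares fits $\hat B_i$ and by $\hat\Sigma_i=W_{i,T}/n$. Up to constants, the negative profile log-likelihood is $\sum_i\log\det W_{i,T}$.

For pure noise, enlarging a model of size $q$ by one predictor lowers each log-determinant by a variable distributed as $\log(1+\chi^2_m/\chi^2_{n-q-m})$, with independent chi-square variables. Its mean is

$$\delta_q=\operatorname{digamma}\Big(\frac{n-q}2\Big)-\operatorname{digamma}\Big(\frac{n-q-m}2\Big).$$

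We remove this drift exactly and use the criterion

$$Q(T)=\sum_{i=1}^k\log\det W_{i,T}+k\sum_{q=0}^{|T|-1}\delta_q+\lambda|T|.\tag{2}$$

The penalty $\lambda$ then has to cover only the fluctuations around the drift. Replacing each $Y_i$ by $Y_iA_i$, with $A_i$ invertible, shifts $Q$ by a constant.

### 2.3. Algorithm

Fix a size cap $t$. The *neighbors* of $T$ are the models of size at most $t$ obtained by one addition, one deletion, or one exchange. A model of size at most $t$ is *stable* if no neighbor lowers $Q$ by more than $\lambda/2$. In particular, every local minimizer is stable.

**Step 1:** Set $T=\emptyset$.

**Step 2:** While $T$ is not stable, replace it by a neighbor with the smallest value of $Q$.

**Step 3:** Return $T$, together with the fits $\hat B_i$ and $\hat\Sigma_i$.

Each move evaluates $O(ktp)$ log-determinants. No initial covariance estimate is needed.

## 3. Theoretical Property

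For $J\subseteq S$, define

$$\phi_i(J)=\operatorname{tr}\big\{B_{i,J}(\Sigma_i+B_{i,J}^\top B_{i,J})^{-1}B_{i,J}^\top\big\},\qquad \Phi(J)=\sum_{i=1}^k\phi_i(J).\tag{3}$$

This is a population version of Pillai's trace, and it is increasing in $J$. Each direction in the response space contributes less than one to $\phi_i(J)$. The reason is that an omitted effect inflates the residual covariance in its own direction, and so partly hides itself.

**Assumption 1.** *The designs are fixed. For some $\kappa\ge1$, all $i$ and all $|T|\le2t$, the eigenvalues of $X_{i,T}^\top X_{i,T}/n$ lie in $[1/\kappa,\kappa]$.*

**Assumption 2.** *The rows of $(E_1\Sigma_1^{-1/2},\dots,E_k\Sigma_k^{-1/2})$ are independent, identically distributed centered Gaussian vectors, whose covariance has operator norm at most $\rho$.*

**Assumption 3.** *For a sufficiently large constant $C_0$ depending only on $\kappa$,*

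$$t\ge C_0s,\qquad n\ge C_0(m+t\log p+\log k),\qquad \lambda\ge C_0\lambda_0,$$

*where*

$$\lambda_0=\frac{\sqrt{\rho km\log p}+\rho\log p}{n}.$$

Assumption 1 is the sparse Riesz condition [25]. In Assumption 2, $\rho=1$ for independent platforms, and $\rho=k$ is valid for every jointly Gaussian dependence. Nothing is assumed about the eigenvalues of $\Sigma_i$. Below, $c$, $C$ and $C_*$ are positive constants depending only on $\kappa$, and the first two may change between occurrences.

**Theorem 1.** *Under Assumptions 1–3, the following hold together with probability at least $1-p^{-2}$.*

*(i) Every stable model $T$ satisfies*

$$\Phi(S\setminus T)\le C_*\lambda|S\setminus T|,\qquad |T\setminus S|\le C_*|S\setminus T|.\tag{4}$$

*(ii) The true support $S$ is the only stable model if*

$$\Phi(J)>C_*\lambda|J|\quad\text{for every nonempty }J\subseteq S.\tag{5}$$

*A sufficient condition for (5) is*

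$$\sum_{i=1}^k\min\{\nu_{ir},1/s\}>2C_*\lambda\quad\text{for every }r\in S.\tag{6}$$

*(iii) For every stable model, there is a set $\mathcal I$ containing all but at most $Cs\lambda$ platforms such that*

$$\frac1n\sum_{i\in\mathcal I}\big\|X_i(\hat B_i-B_i)\Sigma_i^{-1/2}\big\|_F^2\le Cs\Big(\frac{km}n+\lambda\Big),\tag{7}$$

*and $\Sigma_i/2\preceq\hat\Sigma_i\preceq2\Sigma_i$ for all $i\in\mathcal I$.*

*(iv) The algorithm stops after at most $nkm\log(3+3\kappa R)$ moves, where $R=\max_i\|B_i\Sigma_i^{-1/2}\|^2$.*

Thus the running time is polynomial in the dimensions and in $\log(2+R)$, which is our meaning of polynomial time. Parts (i), (iii) and (iv) need no lower bound on the signal.

For $\lambda\asymp\lambda_0$ and $\rho=1$, the bound (7) has order $s(km+\log p)/n$. This is the known-covariance minimax rate [3], with $\log p$ in place of $\log(ep/s)$. No platform is excluded when $Cs\lambda<1$.

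The truncation at $1/s$ in (6) imposes a sample size requirement that no signal strength can relax. Exhaustive search avoids it. Call a model $T$ *admissible* if it has the following three properties:

- $|T|\le s$;
- no addition or deletion lowers $Q$ by more than $\lambda/2$;
- $W_{i,T}\preceq3W_{i,T\cup T'}$ for all $i$ and all $|T'|\le s$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\sum_i\min\{\nu_{ir},1\}\ge C\lambda$ for every $r\in S$, with $C$ sufficiently large. Then, with probability at least $1-p^{-2}$, $S$ is the only admissible model.*

For the lower bound, fix any parameters $(B_i,\Sigma_i)$ with $|S|=s$, and put

$$\tau_{ir}=b_{ir}^\top(\Sigma_i+B_i^\top B_i)^{-1}b_{ir},\qquad\text{so that}\quad\sum_{i,r}\tau_{ir}=\Phi(S).$$

Let the platforms be independent, and let the designs have independent $N(0,1)$ entries, independent of the errors. Randomize the parameters in three independent ways:

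1. Permute the rows of all the $B_i$ by one uniform permutation.
2. Multiply each row of each $B_i$ by an independent uniform sign.
3. Replace $Y_i$ by $Y_i(\Sigma_i+B_i^\top B_i)^{-1/2}O_i$, with independent Haar orthogonal matrices $O_i$.

The result is again an instance of (1), with the same $\nu_{ir}$ and $\Phi$ up to relabeling. Let $\mathbb P_1$ be the resulting law of the data. Let $\mathbb P_0$ be the law when all $B_i=0$ and $\Sigma_i=I$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $s\le p^{1/3}$, $m\le n$, $D\le n$, and*

$$\max_{i,r}\tau_{ir}\le\frac cn\sqrt{\frac{m\log p}{k+D}},\tag{8}$$

*then every polynomial $f$ of degree at most $D$ in the entries of $(X_i,Y_i)_{i\le k}$ satisfies*

$$|\mathbb E_1f-\mathbb E_0f|\le2p^{-1/24}\sqrt{\operatorname{Var}_0f}.\tag{9}$$

A bound such as (9), for a degree growing faster than $\log p$, is standard evidence of computational hardness [24]. Suppose that the $\tau_{ir}$ with $r\in S$ have a common order, and that $km\ge\log p$. Then (8) is the reverse of (5) at $J=S$ and $\lambda\asymp\lambda_0$, up to a factor of order $\sqrt{1+D/k}$. For such signals, the same quantity $\Phi$ appears in the guarantee and in the obstruction.

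We now specialize to the shared-support model of [6]. Let $\Theta(a)$ consist of all parameters with $|S|\le s$ and $\nu_{ir}\ge a$ for all $i$ and all $r\in S$. Put

$$a^*=\frac1n\Big(\sqrt{\frac{m\log p}k}+\frac{\log p}k\Big).$$

**Corollary 1.** *There are absolute constants $c,C>0$ for which the following holds. Let the platforms be independent with standard Gaussian designs, and let $p\ge16$, $s\le p^{1/3}$ and $n\ge C(m+s\log p+\log k)$.*

*(a) If $a\le ca^*$, every selector fails with probability at least $1/3$ somewhere on $\Theta(a)$, even when the $\Sigma_i$ are known.*

*(b) If $a\ge Ca^*$, exhaustive search recovers $S$ with probability at least $1-2p^{-2}$ throughout $\Theta(a)$.*

*(c) If $a\ge Ca^*$ and $n\ge Cs\sqrt{m\log p/k}$, the stepwise algorithm does the same.*

*(d) If $D\le n\le cs\sqrt{m\log p/(k+D)}$, then for every $a>0$ there is a prior on $\Theta(a)$ for which (9) holds. If also $a>12/s$, any selector with error probability $\alpha$ under this prior yields, in polynomial time, a test of $\mathbb P_0$ against $\mathbb P_1$ with total error at most $\alpha+4p^{-2}$.*

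For example, take $m=s$, a fixed $k$, and a large $a$. Up to logarithms, the statistical requirement is $n\gtrsim s$, whereas the low-degree requirement is $n\gtrsim s^{3/2}$. When $k\ge m/\log p$, the extra condition in (c) follows from the standing one.

The barrier is caused by the unknown covariances. If they were known, one could apply the Lasso to each whitened response. Its error bound does not depend on the size of the coefficients [26], so thresholding would recover $S$ for all large $a$.

## 4. Conclusions and Discussion

Under Gaussian errors and a sparse eigenvalue condition, the profile composite likelihood can be searched locally with no knowledge of the error covariances. Under (5), its only local optimum within the size cap is the true support. For independent platforms with a shared support, integration lowers the required signal strength, and it also divides the extra sample size needed for fast computation by $\sqrt k$.

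The lower bound concerns detection by low-degree polynomials, and does not rule out all polynomial-time algorithms. It matches the upper bound up to a constant only when $k\gtrsim D$. We also do not show that (5) is necessary for signals with very unequal $\tau_{ir}$. Non-Gaussian errors, and the case $m>n$, are not covered.

## Appendix A. Theoretical Proofs

We use two standard facts [27,28].

**(F1)** If $G$ is an $a\times b$ standard Gaussian matrix, then $\Pr(\|G\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}$. If $a\ge b$, the same bound holds for the probability that its smallest singular value is below $\sqrt a-\sqrt b-x$.

**(F2)** An $L$-Lipschitz function $f$ of a standard Gaussian vector has $\operatorname{Var}f\le L^2$ and $\Pr(|f-\mathbb Ef|>L\sqrt{2x})\le2e^{-x}$.

By invariance, we may take $\Sigma_i=I$ in Theorems 1 and 2. Put $\epsilon=1/(10\kappa^2)$. Let $\mathcal G$ be the set of error arrays such that

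$$\|E_i^\top E_i-nI\|\le\epsilon n,\qquad\|P_{i,T}E_i\|\le\epsilon\sqrt n\qquad\text{for all }i\text{ and }|T|\le2t.$$

This set is invariant under a change of sign. By (F1), Assumption 3, and a union bound over at most $k(p+1)^{2t}$ pairs $(i,T)$,

$$\Pr(\mathcal G^c)\le e^{-cn}\le\min\{p^{-2}/2,\ (kn)^{-2}\}.\tag{A1}$$

Fix a model $T$ with $|T|\le t+1$, and write

$$J=S\setminus T,\qquad F=T\setminus S,\qquad d=|J|+|F|.$$

Note that $|T\cup S|\le2t$. When treating one platform, we drop the index $i$ and put

$$P^\perp=I-P_T,\qquad M=X_JB_J,\qquad N=M^\top P^\perp M,\qquad V=E^\top P^\perp E.$$

For $r\in J$, let $u_r$ be the unit vector along $P^\perp x_r$. For $r\in F$, let it be the unit vector along $(I-P_{T-r})x_r$. Collect these vectors in matrices $U_J$ and $U_F$, and define

$$g_r=u_r^\top YW_T^{-1}Y^\top u_r.$$

The rank-one determinant formula gives

$$\begin{aligned}\log\det W_T-\log\det W_{T+r}&=-\log(1-g_r),&&r\in J,\\ \log\det W_{T-r}-\log\det W_T&=\log(1+g_r),&&r\in F.\end{aligned}\tag{A2}$$

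Every $u_r$ lies in the span of $X_{T\cup S}$ and is orthogonal to $X_{S\cap T}$. Hence $g_r$ and $W_T$ may be computed with $Y=M+E$. We write $g_r(E)$ for this value, and $g_r^0(E)$ for the value at $Y=E$.

**Lemma A1.** *The singular values of $U_J$ and $U_F$ lie in $[1/\kappa,\kappa]$, and*

$$\kappa^{-1}nB_J^\top B_J\preceq N\preceq M^\top M\preceq\kappa nB_J^\top B_J.\tag{A3}$$

*On $\mathcal G$, we have $\|V-nI\|\le2\epsilon n$ and*

$$\tfrac35(nI+N)\preceq W_T\preceq\tfrac75(nI+N).\tag{A4}$$

**Proof of Lemma A1.** The matrix $X_J^\top P^\perp X_J/n$ is a Schur complement of $X_{T\cup S}^\top X_{T\cup S}/n$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Together with Assumption 1, this gives (A3). Rescaling it to unit diagonal gives $U_J^\top U_J$, whose eigenvalues therefore lie in $[\kappa^{-2},\kappa^2]$. The columns of $U_F$ are normalized columns of $X_T(X_T^\top X_T)^{-1}$, which has Gram matrix $(X_T^\top X_T)^{-1}$. The same argument thus applies to $U_F$.

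The bound on $V$ follows from $V=E^\top E-E^\top P_TE$. Put $\Lambda_0=(nI+N)^{-1/2}$. The columns of $P^\perp M$ lie in the span of $X_{T\cup S}$, and $\|P^\perp M\Lambda_0\|\le1$. Hence $\|\Lambda_0E^\top P^\perp M\Lambda_0\|\le\epsilon$. Expanding $W_T$ now gives $\|\Lambda_0W_T\Lambda_0-I\|\le4\epsilon\le2/5$. □

Let $h_+(x)=-\log(1-x)$ on $[0,1/2]$, continued by its tangent line for $x>1/2$. It is convex, satisfies $1\le h_+'\le2$, and is at most $-\log(1-x)$ on $[0,1)$. Let $h_-(x)=\log(1+x)$, and put

$$\psi_+(E)=\sum_{r\in J}h_+(g_r(E)),\qquad\psi_-(E)=\sum_{r\in F}h_-(g_r(E)).$$

Define $\psi_\pm^0$ in the same way from $g_r^0$. The next lemma compares these sums with their pure-noise versions. It has no additive error, and it holds for signals of any size.

**Lemma A2.** *On $\mathcal G$,*

$$\frac{\psi_+(E)+\psi_+(-E)}2\ge\psi_+^0(E)+\frac{\phi(J)}{8\kappa^3},\qquad\frac{\psi_-(E)+\psi_-(-E)}2\le\psi_-^0(E)+10\kappa^5\phi(J).$$

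**Proof of Lemma A2.** Put $\Lambda=(V+N)^{-1/2}$ and

$$\theta=\operatorname{tr}\{N(V+N)^{-1}\}=\|P^\perp M\Lambda\|_F^2.$$

This trace increases with $N$ and decreases with $V$. Since $nI/2\preceq V\preceq2nI$, inequality (A3) gives

$$\phi(J)/(2\kappa)\le\theta\le2\kappa\phi(J).\tag{A5}$$

Define

$$e_r=\Lambda E^\top u_r,\qquad\sigma_r=\Lambda M^\top u_r,\qquad K=\Lambda(E^\top P^\perp M+M^\top P^\perp E)\Lambda.$$

Because $\|P_{T\cup S}E\Lambda\|\le\sqrt2\,\epsilon$ and $\|P^\perp M\Lambda\|\le1$, we have $\|K\|\le3\epsilon$ and $\|K\|_F^2\le8\epsilon^2\theta$. Moreover,

$$g_r(\pm E)=(e_r\pm\sigma_r)^\top(I\pm K)^{-1}(e_r\pm\sigma_r).$$

Using $(I\pm K)^{-1}=(I\mp K)(I-K^2)^{-1}$ and expanding, we obtain the exact identity

$$\frac{g_r(E)+g_r(-E)}2=g_r^0(E)+\alpha_r-\beta_r,\tag{A6}$$

where

$$\alpha_r=(\sigma_r-Ke_r)^\top(I-K^2)^{-1}(\sigma_r-Ke_r)\ge0,$$

$$\beta_r=g_r^0(E)-\|e_r\|^2=u_r^\top E\Delta E^\top u_r\ge0,\qquad\Delta=V^{-1}-(V+N)^{-1}.$$

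Let $U$ be either $U_J$ or $U_F$, and sum over its columns. We have $\|U^\top E\|^2\le\kappa^2\epsilon^2n$. Also $\operatorname{tr}(V\Delta)=\theta$, so $\operatorname{tr}\Delta\le2\theta/n$. Consequently,

$$\sum_r\beta_r\le2\kappa^2\epsilon^2\theta,\qquad\sum_r\|Ke_r\|^2\le\|K\|_F^2\|\Lambda E^\top U\|^2\le\kappa^2\epsilon^2\theta.$$

The columns of $P^\perp M$ lie in the span of $U_J$, and $M^\top M\preceq\kappa^2N$ by (A3). Hence

$$\sum_{r\in J}\|\sigma_r\|^2\ge\kappa^{-2}\theta,\qquad\sum_{r\in F}\|\sigma_r\|^2\le\kappa^4\theta.$$

Since $I\preceq(I-K^2)^{-1}\preceq2I$, we also have

$$\tfrac12\|\sigma_r\|^2-\|Ke_r\|^2\le\alpha_r\le4\|\sigma_r\|^2+4\|Ke_r\|^2.$$

Apply the tangent-line inequality for the convex function $h_+$ at $g_r^0$, and use (A6). The first average in the lemma exceeds $\psi_+^0$ by at least

$$\sum_{r\in J}(\alpha_r-2\beta_r)\ge\Big(\frac1{2\kappa^2}-5\kappa^2\epsilon^2\Big)\theta\ge\frac{\theta}{4\kappa^2}.$$

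The function $h_-$ is concave with $0\le h_-'\le1$. So the second average exceeds $\psi_-^0$ by at most $\sum_{r\in F}\alpha_r\le5\kappa^4\theta$. Now apply (A5). □

Let $\Psi_\pm$ and $\Psi_\pm^0$ be the sums of $\psi_\pm$ and $\psi_\pm^0$ over the platforms.

**Lemma A3.** *On $\mathcal G$, we have $\Psi_\pm\le Ckd$, and $\sqrt{\Psi_\pm}$ is a $C/\sqrt n$-Lipschitz function of $(E_1,\dots,E_k)$ in the Frobenius norm.*

**Proof of Lemma A3.** Consider one platform and one sign, and let $U$ be the corresponding matrix $U_J$ or $U_F$. Put

$$\bar Y=(M+E)\Lambda_0,\qquad\bar W=\bar Y^\top P^\perp\bar Y,\qquad Z=U^\top\bar Y.$$

If $z_r^\top$ is a row of $Z$, then $g_r=z_r^\top\bar W^{-1}z_r$. By Lemma A1, the eigenvalues of $\bar W$ lie in $[3/5,7/5]$, and $\|Z\|\le\kappa(\kappa+\epsilon)$. Hence $g_r\le C$, which proves the first claim. It also follows that $\|Z\|_F^2\le C\psi$.

Take a second array in $\mathcal G$, mark its quantities with primes, and let $\xi=\|E-E'\|_F/\sqrt n$. The matrix $\Lambda_0$ does not depend on the errors, so $\|\bar Y-\bar Y'\|_F\le\xi$. Therefore $\|Z-Z'\|_F\le\kappa\xi$ and $\|\bar W^{-1}-(\bar W')^{-1}\|_F\le C\xi$. By the Cauchy–Schwarz inequality,

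$$\begin{aligned}\sum_r|g_r-g_r'|&\le\|Z\|_F\|Z\|\,\|\bar W^{-1}-(\bar W')^{-1}\|_F+2\|Z-Z'\|_F\|Z+Z'\|_F\\&\le C\big(\sqrt\psi+\sqrt{\psi'}\big)\xi.\end{aligned}$$

Both $h_\pm$ are 2-Lipschitz. Summing over platforms and applying Cauchy–Schwarz again gives

$$|\Psi-\Psi'|\le\frac C{\sqrt n}\big(\sqrt\Psi+\sqrt{\Psi'}\big)\Big(\sum_i\|E_i-E_i'\|_F^2\Big)^{1/2}.$$

This is the second claim. □

**Lemma A4.** *Put $c_1=1/(32\kappa^3)$ and $C_1=20\kappa^5$. There is a constant $C_2$, depending only on $\kappa$, such that on a subset of $\mathcal G$ of probability at least $1-\frac34p^{-2}$,*

$$\sum_{r\in J}\{Q(T)-Q(T+r)\}\ge c_1\Phi(J)-\lambda|J|-C_2\lambda_0d\quad\text{for all }|T|\le t,\tag{A7}$$

$$\sum_{r\in F}\{Q(T)-Q(T-r)\}\ge\lambda|F|-C_1\Phi(J)-C_2\lambda_0d\quad\text{for all }|T|\le t+1.\tag{A8}$$

**Proof of Lemma A4.** Each inequality is trivial if its sum is empty. Fix $T$ with $d\ge1$. Extend $\sqrt{\Psi_\pm}$ from $\mathcal G$ to the whole space with the same Lipschitz constant (McShane's extension). Truncate the extension to $[0,\sqrt{Ckd}]$, and call it $f_\pm$.

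We first bound $\mathbb Ef_\pm^2$. For pure noise, the two increments in (A2) have means $\delta_{|T|}$ and $\delta_{|T|-1}$. Their $L^2$ norms are at most $Cm/n$, because $\log(1+x)\le x$. On $\mathcal G$ we have $g_r^0\le2\epsilon^2<1/2$, so $h_+(g_r^0)=-\log(1-g_r^0)$. Thus (A1) and Cauchy–Schwarz give

$$\mathbb E[\Psi_+^01_{\mathcal G}]\ge k|J|\delta_{|T|}-Cd/n,\qquad\mathbb E[\Psi_-^01_{\mathcal G}]\le k|F|\delta_{|T|-1}.$$

Both the law of the errors and $\mathcal G$ are symmetric. Lemma A2 and (A1) therefore imply

$$\mathbb Ef_+^2\ge\mu_+-Cd/n,\qquad\mathbb Ef_-^2\le\mu_-+Cd/n,$$

where

$$\mu_+=k|J|\delta_{|T|}+2c_1\Phi(J),\qquad\mu_-=k|F|\delta_{|T|-1}+\tfrac12C_1\Phi(J).$$

By Assumption 2, each $f_\pm$ is a $C\sqrt{\rho/n}$-Lipschitz function of a standard Gaussian array. Apply both parts of (F2), with $x=8d\log p$. Outside an event of probability $4p^{-8d}$,

$$f_+\ge\sqrt{\mu_+}-\omega,\qquad f_-\le\sqrt{\mu_-}+\omega,\qquad\omega=C\sqrt{\rho d\log p/n}.$$

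At most $p^d$ models have a given value of $d$. The total exceptional probability is thus at most $8p^{-7}\le p^{-2}/4$.

On the remaining part of $\mathcal G$,

$$\Psi_+\ge\mu_+-2\omega\sqrt{\mu_+},\qquad\Psi_-\le\mu_-+2\omega\sqrt{\mu_-}+\omega^2.$$

Since $\delta_q\le Cm/n$ and $\omega\sqrt{kdm/n}+\omega^2\le C\lambda_0d$, Young's inequality gives

$$\Psi_+\ge k|J|\delta_{|T|}+c_1\Phi(J)-C_2\lambda_0d,\qquad\Psi_-\le k|F|\delta_{|T|-1}+C_1\Phi(J)+C_2\lambda_0d.$$

Substitute these into (2) using (A2). The drift terms cancel, leaving (A7) and (A8). □

**Proof of Theorem 1.** Work on the event of Lemma A4. Put $\eta=c_1/(64C_1)$. Choose $C_0$ large enough that $C_2\lambda_0\le\eta\lambda$ and $t\ge24C_1s/c_1$.

*Part (i).* Let $T$ be stable, and abbreviate $\Phi=\Phi(J)$. Each term on the left of (A8) is at most $\lambda/2$. As $\eta\le1/4$, this gives

$$\lambda|F|\le4C_1\Phi+\lambda|J|.\tag{A9}$$

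Suppose first that $|T|=t$. Then $|F|-|J|\ge t/2$, so $\lambda t\le8C_1\Phi$, and $J$ is nonempty. Since $d\le2t$, the error term satisfies $C_2\lambda_0d\le c_1\Phi/4$. By (A7), some $r\in J$ has

$$Q(T)-Q(T+r)\ge\frac{c_1\Phi}{2s}-\lambda\ge\frac{12C_1\Phi}t-\lambda.$$

Apply (A8) to $T+r$, using $\Phi(J-r)\le\Phi$ and $|F|\ge t/2$. Some $r'\in F$ has

$$Q(T+r)-Q(T+r-r')\ge\lambda-\frac{4C_1\Phi}t.$$

Exchanging $r'$ for $r$ therefore lowers $Q$ by at least $8C_1\Phi/t\ge\lambda$. This contradicts stability.

Hence $|T|<t$, and every addition is a neighbor. From (A7) and (A9),

$$c_1\Phi\le\tfrac32\lambda|J|+\eta\lambda(|J|+|F|)\le2\lambda|J|+\tfrac12c_1\Phi.$$

So $\Phi\le4\lambda|J|/c_1$. Together with (A9), this proves (4) with $C_*=1+16C_1/c_1$.

*Part (ii).* Under (5), the bounds (4) force $J=\emptyset$ and then $F=\emptyset$. A stable model exists, namely any minimizer of $Q$ over $|T|\le t$. For the sufficient condition, subadditivity of $x/(1+x)$ gives

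$$\phi_i(J)\ge\frac12\min\Big\{1,\sum_{r\in J}\nu_{ir}\Big\}\ge\frac12\sum_{r\in J}\min\{\nu_{ir},1/s\}.$$

*Part (iii).* Let $\mathcal I=\{i:\phi_i(J)\le1/(5\kappa)\}$. By (4), it omits at most $5\kappa C_*s\lambda$ platforms. For $i\in\mathcal I$, we have $\|B_{i,J}\|^2\le1/(4\kappa)$. Hence $N_i\preceq nI/4$ and $\operatorname{tr}N_i\le2\kappa n\phi_i(J)$. The covariance bound now follows from (A4). Also,

$$\|X_i(\hat B_i-B_i)\|_F^2=\operatorname{tr}N_i+\|P_{i,T}E_i\|_F^2.$$

For fixed $T$, the function $(\sum_i\|P_{i,T}E_i\|_F^2)^{1/2}$ is $\sqrt\rho$-Lipschitz in a standard Gaussian array, with mean at most $\sqrt{km|T|}$. Apply (F2) with $x=8|T|\log p$ and take a union bound. Outside a further event of probability $p^{-2}/4$,

$$\sum_i\|P_{i,T}E_i\|_F^2\le C|T|(km+\rho\log p)\quad\text{for all }|T|\le t.$$

By (4), $|T|\le(1+C_*)s$ and $\Phi\le C_*s\lambda$. These bounds give (7).

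*Part (iv).* The penalties in (2) are nonnegative. By (A3) and (A4),

$$Q(\emptyset)-Q(T)\le km\log\{\tfrac73(1+\kappa R)\}\quad\text{for all }|T|\le t.$$

Each move lowers $Q$ by more than $\lambda/2\ge1/n$. □

**Proof of Theorem 2.** Work on the event of Lemma A4, with the same constants. We first show that $S$ is admissible. For $r\notin S$, inequality (A8) at $S+r$ gives $Q(S+r)>Q(S)$. For $r\in S$, inequality (A7) at $S-r$ gives

$$Q(S-r)-Q(S)\ge\frac{c_1}2\sum_i\min\{\nu_{ir},1\}-2\lambda\ge0.$$

The matrix inequalities follow from (A4), since $N_i=0$ for models containing $S$.

Conversely, let $T$ be admissible. Taking $T'=S$ and using (A4) gives $N_i\preceq6nI$. Thus

$$\|B_{i,J}\|^2\le6\kappa,\qquad\text{and hence}\qquad\phi_i(J)\ge\frac1{7\kappa}\sum_{r\in J}\nu_{ir}.\tag{A10}$$

For $|T|<t$, the proof of (4) used only additions and deletions, so (4) holds for $T$. If the constant in the theorem exceeds $7\kappa C_*$, then (4) and (A10) force $J=F=\emptyset$. □

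**Proof of Theorem 3.** Let $\Gamma_i$ be the coefficient matrix after randomization, with rows $\gamma_{ir}^\top$. Given $\Gamma=(\Gamma_i)$, corresponding rows of $X_i$ and $Y_i$ are jointly Gaussian. Each has identity covariance, and their cross-covariance is $\Gamma_i$. These $nk$ pairs are independent. Moreover, $\|\gamma_{ir}\|^2\le\tau:=\max_{i,r}\tau_{ir}$.

Let $H_\alpha$ be the orthonormal Hermite basis under $\mathbb P_0$. It suffices to prove

$$\mathcal A:=\sum_{|\alpha|\le D}(\mathbb E_1H_\alpha)^2\le\exp(p^{-1/12}).\tag{A11}$$

Indeed, Cauchy–Schwarz bounds the left side of (9) by $\sqrt{(\mathcal A-1)\operatorname{Var}_0f}$, and $e^x-1\le2x$ on $[0,1]$.

*An exact formula for $\mathcal A$.* Take variables $w=(A_i,G_i)_{i\le k}$, where $A_i$ is $p\times n$ and $G_i$ is $m\times n$. The Hermite generating function gives

$$\sum_\alpha\mathbb E[H_\alpha\mid\Gamma]\frac{w^\alpha}{\sqrt{\alpha!}}=\exp q_\Gamma(w),\qquad q_\Gamma(w)=\sum_i\operatorname{tr}(A_i^\top\Gamma_iG_i).$$

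Now give $w$ independent standard complex Gaussian entries, for which the monomials $w^\alpha/\sqrt{\alpha!}$ are orthonormal. Let $\Gamma'$ be an independent copy of $\Gamma$. Comparing homogeneous parts yields

$$\mathcal A=\sum_{l\le D/2}\frac{\mathbb E\big[q_\Gamma^{\,l}\,\overline{q_{\Gamma'}}^{\,l}\big]}{(l!)^2}.$$

Given everything except the $A_i$, the pair $(q_\Gamma,q_{\Gamma'})$ is circular complex Gaussian. Its cross-covariance is

$$\zeta=\sum_{i=1}^k\sum_{r\in S\cap S'}\zeta_{ir},\qquad\zeta_{ir}=\gamma_{ir}^\top G_iG_i^*\gamma_{ir}',$$

where $S$ and $S'$ are the two random supports. Wick's formula then gives

$$\mathcal A=\sum_{l\le D/2}\frac{\mathbb E\zeta^l}{l!}.$$

*Moments of $\zeta$.* Condition on the two permutations, and let $j=|S\cap S'|$. If $j=0$, then $\zeta=0$. Otherwise put $\eta_i=j^{-1}\sum_r|\zeta_{ir}|^2$. These variables are independent across $i$.

The terms $\zeta_{ir}$ carry independent uniform signs. So the odd moments of $\zeta$ vanish, and Khintchine's inequality gives

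$$\mathbb E|\zeta|^{2v}\le(2v-1)!!\;j^v\,\mathbb E\Big(\sum_i\eta_i\Big)^v.$$

For a uniform unit vector $u\in\mathbb R^m$ and a fixed vector $z$,

$$\mathbb E|u^\top z|^{2v}\le(2v-1)!!\,\|z\|^{2v}/m^v.$$

Both inequalities extend from real to complex coefficients by Minkowski's inequality in $L^v$.

The direction of $\gamma_{ir}$ is uniform and independent of $(G_i,\gamma'_{ir})$. By (F1), $\mathbb E\|G_i\|^{4v}\le(Cn)^{2v}$ when $m,v\le n$. Jensen's inequality therefore gives

$$\mathbb E\eta_i^v\le v!\,\chi^v\quad(v\le n),\qquad\chi=C\tau^2n^2/m.$$

The right side is the $v$th moment of an exponential variable with mean $\chi$. Expanding the power of the sum and comparing with a gamma variable, we get, for $v\le D$,

$$\mathbb E\Big(\sum_i\eta_i\Big)^v\le\chi^vk(k+1)\cdots(k+v-1)\le\{\chi(k+D)\}^v.$$

*The overlap.* Since $(2v-1)!!/(2v)!=1/(2^vv!)$, condition (8) with a small $c$ gives

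$$\mathcal A\le\mathbb E\exp\{j\chi(k+D)/2\}\le\mathbb Ep^{j/4}.$$

Finally, $\mathbb E\binom jl\le(s^2/p)^l/l!$, so

$$\mathbb Ep^{j/4}\le\sum_{l\ge0}p^{l/4}\,\mathbb E\binom jl\le\exp(s^2p^{-3/4})\le\exp(p^{-1/12}).$$

This proves (A11). □

**Proof of Corollary 1.** Take $\kappa=2$, $\rho=1$, $t=\lceil C_0s\rceil$ and $\lambda=C_0\lambda_0=C_0ka^*$. By (F1) and a union bound, Assumption 1 holds with probability at least $1-p^{-2}$.

*Part (a).* Condition on such designs, and let $\Sigma_i=I$. Choose one active predictor $r$ uniformly, and give each $b_{ir}$ independent entries $\pm\sqrt{a/m}$. The Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. So, for each $r$, the divergence from pure noise is at most

$$\sum_im\log\cosh(\|x_{ir}\|^2a/m)\le\min\{2kna,\ 2kn^2a^2/m\}\le\tfrac14\log p.$$

By Fano's inequality, the conditional success probability is at most $1/4+\log2/\log p\le1/2$.

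*Parts (b) and (c).* Since $a^*\le(m+2\log p)/n$ is small, the condition of Theorem 2 holds in (b). In (c), $sa^*$ is also small, so (6) holds.

*Part (d).* Start from $\Sigma_i=I$ and $s$ active rows equal to $(\sqrt a,0,\dots,0)$. Then $\nu_{ir}=a$ and $\tau_{ir}=a/(1+sa)<1/s$ on $S$. Hence (8) holds for every $a$, and Theorem 3 gives (9).

Given a selector $\hat S$, reject $\mathbb P_0$ when $|\hat S|\le s$ and $W_{1,\emptyset}\preceq3W_{1,\hat S}$ fails. Under either law, Assumption 1 and $\mathcal G$ hold together with probability at least $1-2p^{-2}$. On that event, (A4) rules out rejection under $\mathbb P_0$. Under $\mathbb P_1$, if $\hat S=S$ and the test accepts, the argument for (A10) gives $sa=\|B_1\Sigma_1^{-1/2}\|^2\le12$. This contradicts $a>12/s$. □
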